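# A Coupling Proof of Asymptotic Normality for the Adaptive Survival Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Survival Estimator (ASE) of Wang et al. (2026) estimates a survival effect curve from a censored trial whose allocation policy is learned along the way. Their main theorem says that the ASE is asymptotically normal and efficient. We give a short proof of this theorem in which the only limit theorem is the central limit theorem for bounded i.i.d. variables. For this, we run a non-adaptive oracle trial on the same patients with the same random numbers and compare the two trials round by round. The proof has three benefits: (i) it needs no martingale central limit theorem, Lindeberg condition, or convergence of conditional variances; (ii) one second-moment bound handles both the learned policy and the learned hazards; and (iii) it gives an i.i.d. expansion of the whole curve under a weaker truncation condition. We make explicit two conditions that the original proof uses without stating, and we show that the theorem is false if either is omitted.

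## 1 Introduction

In an adaptive trial, earlier outcomes determine how later patients are randomized. This can reduce variance, but it makes the observations dependent. Wang et al. [1] study such trials with right-censored event times. Their main result (Theorem 6.3 in [1]) states that the ASE is asymptotically normal, with variance equal to the efficiency bound of the limiting policy.

Their proof has two separate **parts**. ① *Oracle term:* the scores with true hazards still depend on the learned policy. ⇒ One must verify the martingale property, convergence of conditional variances, and a Lindeberg condition, and then invoke a martingale central limit theorem (CLT). ② *Remainder:* the hazards are estimated. ⇒ One must also bound a bias and a second moment.

> **Motivating example.** Suppose two trials treat the same patient with probabilities $p$ and $q$. With independent coins, the inverse probability weights differ in mean square by $1/p+1/q-2$, which is positive even when $p=q$. If both trials use one uniform random number, the mean square difference is exactly $|1/p-1/q|$. A small policy error is then just another small error in the score.

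**In this paper,** we use this observation to absorb the policy error into part ②. What remains of part ① is an i.i.d. average.

Our **contributions** are: (1) We give an elementary, self-contained proof of the asymptotic normality of the ASE. (2) The same proof yields joint normality across horizons and relaxes the truncation rate from $o(r^{1/4})$ to $O(r^{1/2})$. (3) We show that the two unstated conditions in [1] cannot be dropped, and we prove what remains true without them.

## 2 Related work

**Martingale limit theory for adaptive experiments:** The proof in [1] follows the approach of Kato et al. [2] and Cook et al. [3] for uncensored outcomes. Recent work on sequential designs also takes this route [4, 5]. ⇒ *These proofs rely on a martingale CLT. We use only the orthogonality of martingale differences.*

**Comparison with a non-adaptive experiment:** The closest argument to ours is that of Li and Owen [6], who build on Hahn et al. [7]. They represent assignments through uniform variables and show that their estimator is equivalent to an oracle estimator in a limiting non-adaptive experiment. We take the coupling idea from this work. ⇒ *Their setting has a fixed number of batches, no censoring, and folds that are kept separate at the design stage. Here the policy may change after every patient.*

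**Remainders of one-step estimators:** The product form of the bias for survival curves is well known [8, 9]. We rederive it by the usual telescoping of a product. Conditions on averaged remainders are standard for online estimators [10], and our stopping argument is the one behind Lenglart's inequality [11]. Bibaut et al. [12] show that rates in probability need not pass to Cesàro means. ⇒ *Our first counterexample realizes their mechanism inside the ASE.*

**Research gap:** We know of no proof of the ASE limit theorem other than the one in [1].

## 3 Problem setup

**Setting.** A patient has covariates $X$, a treatment $A\in\{0,1\}$, an event time $T$, and a censoring time $C$. We observe $X$, $A$, and the outcome $O=(\widetilde T,\Delta)$, where $\widetilde T=\min(T,C)$ and $\Delta=\mathbf 1(T\le C)$. Times are nonnegative integers and may exceed the last horizon of interest, $t_{\max}$. We fix a horizon $t\le t_{\max}$.

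In round $r=1,\dots,R$, a covariate $X_r\sim P_X$ arrives independently of the past. The patient is treated with probability $\pi_r(X_r)$. The function $\pi_r$ is determined by the past and takes values in $[1/k_r,1-1/k_r]$, for deterministic $k_r\ge2$. Given the past, $X_r$, and $A_r$, the outcome follows the fixed conditional law of $O$ given $(X,A)$.

**Key definitions:** Let $Y_i=\mathbf 1(\widetilde T\ge i)$ and $N_i=\mathbf 1(\widetilde T=i,\Delta=1)$. All of the following are functions of $(x,a)$. The observed hazards are

$$\lambda_i^S=\mathbb P(\widetilde T=i,\Delta=1\mid \widetilde T\ge i,x,a),\qquad \lambda_i^G=\mathbb P(\widetilde T=i,\Delta=0\mid \widetilde T\ge i,x,a).$$

With empty products equal to one, set

$$h_i=\frac{\lambda_i^G}{1-\lambda_i^S},\qquad S_i=\prod_{j=0}^i(1-\lambda_j^S),\qquad G_i=\prod_{j=0}^i(1-h_j),\qquad Q_i=\prod_{j=i+1}^t(1-\lambda_j^S).$$

Since $(1-\lambda_j^S)(1-h_j)=1-\lambda_j^S-\lambda_j^G$, we have

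$$\mathbb E[Y_i\mid x,a]=S_{i-1}G_{i-1},\qquad \mathbb E[N_i\mid x,a]=S_{i-1}G_{i-1}\lambda_i^S.\tag{1}$$

**Estimand:** The target is $\tau_t=\mathbb E[S_t(X,1)-S_t(X,0)]$. We keep the model assumptions of [1].

**Assumption 3.1** (Identification). The potential event times satisfy $T=T(A)$ and $A\perp(T(0),T(1))\mid X$. Moreover, $T\perp C\mid X,A$.

**Assumption 3.2** (Uniform overlap). There is $c>0$ such that $1-\lambda_i^S\ge c$ and $1-h_i\ge c$ for all $x$, $a$, and $i\le t$.

Assumption 3.1 serves only to identify $\tau_t$ with $\mathbb P(T(1)>t)-\mathbb P(T(0)>t)$.

**Score under a fixed policy.** For a policy $\pi$, define

$$\phi_t=S_t(X,1)-S_t(X,0)+\frac{A\,\zeta_1}{\pi(X)}-\frac{(1-A)\,\zeta_0}{1-\pi(X)},\qquad \zeta_a=\sum_{i=0}^t\frac{Q_i}{G_{i-1}}\bigl(Y_i\lambda_i^S-N_i\bigr),\tag{2}$$

where the functions in $\zeta_a$ are evaluated at $(X,a)$. This is the score of [1], with $\zeta_a=-S_t\,\xi$ in their notation. Let $v_{t,a}(x)=\operatorname{Var}(\zeta_a\mid X=x,A=a)$ and

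$$V_{\mathrm{eff},t}(\pi)=\mathbb E\left[\frac{v_{t,1}(X)}{\pi(X)}+\frac{v_{t,0}(X)}{1-\pi(X)}\right]+\mathbb E\bigl[(S_t(X,1)-S_t(X,0)-\tau_t)^2\bigr].\tag{3}$$

For i.i.d. data under the above assumptions, with $\pi$ bounded away from 0 and 1, the function $\phi_t-\tau_t$ is the efficient influence function of $\tau_t$ in the nonparametric model [8, Section 3]. Thus $\Sigma_{\mathrm{eff}}(\pi)=\operatorname{Cov}(\phi_0,\dots,\phi_{t_{\max}})$ is the efficiency bound for the curve. We use this fact only to name the limiting covariance.

With $V_a=\sum_{t\le t_{\max}}v_{t,a}$, let $\pi^\star$ be $\sqrt{V_1}/(\sqrt{V_1}+\sqrt{V_0})$ clipped to $[\alpha,1-\alpha]$, where $0<\alpha<1/2$ and $0/0:=1/2$.

## 4 The ASE and its coupled oracle

**The estimator:** In round $r$, let $\hat\lambda^S_{i,r}$ and $\hat\lambda^G_{i,r}$ be $[0,1)$-valued hazards fitted on earlier rounds. The sequential cross-fitting of [1] is one such scheme. A hat on any other quantity means that it is computed from these fits. Let $\hat\phi_{t,r}$ be the score (2) of patient $r$, computed with $\pi_r$ and the fitted hazards. Then

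$$\hat\tau^{\mathrm{ASE}}_{t,R}=\frac1R\sum_{r=1}^R\hat\phi_{t,r}.$$

In [1], $\pi_r$ is the truncation of the plug-in policy $\sqrt{\hat V_1}/(\sqrt{\hat V_1}+\sqrt{\hat V_0})$. Our proof allows any $\pi_r$. A fixed burn-in contributes $O_p(R^{-1/2})$ to $\sqrt R\,\hat\tau^{\mathrm{ASE}}_{t,R}$, so conditions on the fits and policies are needed only after it.

**The coupling:** Fix a non-adaptive policy $\pi$ with values in $[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$. Draw i.i.d. tuples $(X_r,O_r(0),O_r(1),U_r)$. Given $X_r$, the outcome $O_r(a)$ has the law of $O$ given $X=X_r,A=a$. The variable $U_r$ is uniform on $[0,1]$ and independent of the rest. Set

$$A_r=\mathbf 1\{U_r\le\pi_r(X_r)\},\qquad A_r^\circ=\mathbf 1\{U_r\le\pi(X_r)\}.$$

By induction on $r$, the data $(X_r,A_r,O_r(A_r))_{r\ge1}$ have the law of the adaptive trial, so we may work with this construction. The data $(X_r,A_r^\circ,O_r(A_r^\circ))_{r\ge1}$ are i.i.d. Let $\phi^\circ_{t,r}$ be their scores (2), computed with $\pi$ and the true hazards.

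Let $\mathcal F_r$ be generated by the first $r$ tuples and any independent seed of the learners. The policy and fits of round $r$ are $\mathcal F_{r-1}$-measurable. We use nothing else about how they are constructed.

## 5 Theoretical guarantees

### 5.1 Asymptotic normality

We measure the hazard errors by

$$d_r^S(x)=\sum_a\sum_{i\le t}|\hat\lambda^S_{i,r}-\lambda^S_i|(x,a),\qquad d_r(x)=d_r^S(x)+\sum_a\sum_{i<t}|\hat\lambda^G_{i,r}-\lambda^G_i|(x,a).$$

Write $\|\cdot\|_2$ for the norm of $L_2(P_X)$. Wang et al. assume $k_r\uparrow\infty$, $k_r=o(r^{1/4})$, hazard errors of order $o_p(r^{-1/4})$, and $k_r\|\pi_r-\pi\|_2=o_p(1)$. The last two conditions say that, at every horizon,

$$\rho_r:=\sqrt r\,\|d_r\|_2^2+k_r\|\pi_r-\pi\|_2\xrightarrow{p}0.\tag{4}$$

Their proof [1, Appendix F.4] uses two further properties. First, it bounds the *fitted* inverse censoring weights by a constant. We state this as an assumption.

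**Assumption 5.1** (Overlap of the fits). There is $g>0$ such that $\hat G_{i,r}(x,a)\ge g$ for all $r$, $x$, $a$, and $i<t$.

Second, it takes the per-round rates to remain valid after summation over rounds. The sums that it needs to be negligible control

$$\Gamma_R=\sum_{r=1}^R\gamma_{r,R},\qquad \gamma_{r,R}=\frac{\|d_r^S\|_2\|d_r\|_2}{\sqrt R}+\frac{k_r\|d_r\|_2^2+k_r\|\pi_r-\pi\|_2}{R}.$$

(In [1], the term $\|d_r\|_2^2$ carries the larger factor $k_r^2$.) Section 5.2 shows that the theorem fails if either property is omitted.

**Theorem 5.2** (Asymptotic normality of the ASE). *Let Assumptions 3.1, 3.2, and 5.1 hold, together with one of the following conditions:*

- **(R)** *$k_r=O(\sqrt r)$, the rates (4) hold, and $(\rho_r)$ is uniformly integrable or satisfies $\sup_r\rho_r<\infty$ almost surely. In particular, (4) may hold in mean or almost surely.*
- **(S)** *$\Gamma_R\xrightarrow{p}0$.*

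*Then*

$$\sqrt R\bigl(\hat\tau^{\mathrm{ASE}}_{t,R}-\tau_t\bigr)=\frac1{\sqrt R}\sum_{r=1}^R(\phi^\circ_{t,r}-\tau_t)+o_p(1)\xrightarrow{d}\mathcal N\bigl(0,V_{\mathrm{eff},t}(\pi)\bigr).\tag{5}$$

*If the hypotheses hold at $t_{\max}$, the convergence is joint over all horizons, with covariance $\Sigma_{\mathrm{eff}}(\pi)$. If also $\pi=\pi^\star$, the ASE attains the A-optimal bound, that is, the smallest value of $\operatorname{tr}\Sigma_{\mathrm{eff}}$ over policies with values in $[\alpha,1-\alpha]$.*

*Proof.* See Appendix A.1. ∎

**Interpretation:** The difference $\hat\phi_{t,r}-\phi^\circ_{t,r}$ has a small second moment because the two trials share $U_r$. Its conditional mean is of second order because the survival product telescopes. These two facts make the sum of the differences $o_p(\sqrt R)$, so the ASE has the same limit as an i.i.d. average.

### 5.2 The role of the two unstated conditions

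We now assume only what is printed in Theorem 6.3 of [1]. The expansion (5) then holds apart from a vanishing fraction of rounds, but those rounds can dominate the estimator.

**Proposition 5.3** (The printed hypotheses alone). *Let $k_r\uparrow\infty$ with $k_r=o(r^{1/4})$.*

*(a) Under Assumptions 3.1 and 3.2 and the rates (4), there are events $B_r$ with $\mathbb P(B_r)\to0$ such that*

$$\sqrt R\bigl(\hat\tau^{\mathrm{ASE}}_{t,R}-\tau_t\bigr)=\frac1{\sqrt R}\sum_{r=1}^R(\phi^\circ_{t,r}-\tau_t)+\frac1{\sqrt R}\sum_{r=1}^R\mathbf 1_{B_r}\,(\hat\phi_{t,r}-\phi^\circ_{t,r})+o_p(1).$$

*(b) There are two cross-fitted trials with the plug-in policy that satisfy the hypotheses of (a) and in which $\sqrt R(\hat\tau^{\mathrm{ASE}}_{t,R}-\tau_t)\to+\infty$ in probability. The first also satisfies Assumption 5.1. The second also satisfies (R) and (S).*

*Proof.* See Appendix A.2. ∎

**Conclusion:** Once the adaptive trial is coupled with its non-adaptive limit, the normality of the ASE follows from two moment bounds and the classical CLT. **Limitations:** As in [1], time is discrete, each outcome is available before the next round, and the policy has a deterministic limit. We do not treat confidence sequences.

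## A Proofs

### A.1 Proof of Theorem 5.2

We assume (S), and show at the end that (R) implies (S). The symbol $\lesssim$ hides constants that depend only on $t,c,g,\varepsilon$.

In Steps 1 and 2, fix a round $r$ and an arm $a$, and let $\mathbb E_x$ denote expectation given $\mathcal F_{r-1}$ and $X_r=x$. We drop $r,x,a$ from the notation. Let $p$ and $q$ be the probabilities of arm $a$ under $\pi_r$ and $\pi$, and put

$$W=\mathbf 1(A_r=a)/p,\qquad W^\circ=\mathbf 1(A_r^\circ=a)/q.$$

Evaluate $\zeta$ and $\hat\zeta$ on $O_r(a)$. Under $\mathbb E_x$, the weights have mean one and depend only on $U_r$, so they are independent of $(\zeta,\hat\zeta)$. The difference $\hat\phi_{t,r}-\phi^\circ_{t,r}$ is the arm-1 value minus the arm-0 value of

$$D=(\hat S_t+W\hat\zeta)-(S_t+W^\circ\zeta)=(\hat S_t-S_t)+W(\hat\zeta-\zeta)+(W-W^\circ)\zeta.$$

**Step 1: Second moment.** For $i<t$, Assumption 5.1 gives $\hat h_i\in[0,1]$, and

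$$(1-\lambda_i^S)(\hat h_i-h_i)=(\hat\lambda_i^G-\lambda_i^G)+\hat h_i(\hat\lambda_i^S-\lambda_i^S).$$

Hence $|\hat h_i-h_i|\le d/c$. A product of numbers in $[0,1]$ is 1-Lipschitz in each factor, and the denominators $G_{i-1},\hat G_{i-1}$ in (2) are at least $\min(c^t,g)$. Therefore, for $0\le i\le t$,

$$|\hat S_t-S_t|+|\hat Q_i-Q_i|+|\hat G_{i-1}-G_{i-1}|+|\hat\zeta-\zeta|\lesssim d,\qquad |\zeta|\lesssim1.\tag{6}$$

The events $\{A_r=a\}$ and $\{A_r^\circ=a\}$ are nested, so

$$\mathbb E_x(W-W^\circ)^2=\frac1p+\frac1q-\frac{2\min(p,q)}{pq}=\frac{|p-q|}{pq}\le\frac{k_r}{\varepsilon}|\pi_r-\pi|.$$

Together with $\mathbb E_xW^2=1/p\le k_r$ and (6), this gives

$$\mathbb E_xD^2\lesssim k_r\bigl(d^2+|\pi_r-\pi|\bigr).\tag{7}$$

**Step 2: Mean.** By (1), we have $\mathbb E_x\zeta=0$ and

$$\mathbb E_x\hat\zeta=\sum_{i=0}^tS_{i-1}\hat Q_i(\hat\lambda_i^S-\lambda_i^S)\frac{G_{i-1}}{\hat G_{i-1}}.$$

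Telescoping gives

$$S_t-\hat S_t=\sum_{i=0}^t\bigl(S_i\hat Q_i-S_{i-1}\hat Q_{i-1}\bigr)=\sum_{i=0}^tS_{i-1}\hat Q_i(\hat\lambda_i^S-\lambda_i^S).$$

Subtracting these identities and using (6), we obtain

$$\mathbb E_xD=\sum_{i=0}^tS_{i-1}\hat Q_i(\hat\lambda_i^S-\lambda_i^S)\Bigl(\frac{G_{i-1}}{\hat G_{i-1}}-1\Bigr),\qquad |\mathbb E_xD|\lesssim d^Sd.\tag{8}$$

**Step 3: Summing over rounds.** Let $Z_r=(\hat\phi_{t,r}-\phi^\circ_{t,r})/\sqrt R$ and $m_r=\mathbb E[Z_r\mid\mathcal F_{r-1}]$. Integrate (7) and (8) over $x$ and apply Cauchy–Schwarz. For a constant $K$,

$$|m_r|+\mathbb E[Z_r^2\mid\mathcal F_{r-1}]\le K\gamma_{r,R}.$$

Fix $\delta>0$ and let $I_r=\mathbf 1\{\sum_{s\le r}\gamma_{s,R}\le\delta\}$. Then $I_r$ is $\mathcal F_{r-1}$-measurable and $\sum_rI_r\gamma_{r,R}\le\delta$. The martingale differences $I_r(Z_r-m_r)$ are orthogonal, so

$$\mathbb E\Bigl|\sum_rI_rZ_r\Bigr|\le\mathbb E\sum_rI_r|m_r|+\Bigl(\mathbb E\sum_rI_rZ_r^2\Bigr)^{1/2}\le K\delta+\sqrt{K\delta}.$$

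On $\{\Gamma_R\le\delta\}$, all $I_r$ equal one. Hence, for every $u>0$,

$$\mathbb P\Bigl(\Bigl|\sum_rZ_r\Bigr|>u\Bigr)\le\mathbb P(\Gamma_R>\delta)+\frac{K\delta+\sqrt{K\delta}}{u}.$$

Letting $R\to\infty$ and then $\delta\to0$ proves the equality in (5).

**Step 4: The limit.** The variables $\phi^\circ_{t,r}-\tau_t$ are bounded and i.i.d. Each has the form

$$\{S_t(X,1)-S_t(X,0)-\tau_t\}+W_1^\circ\zeta_1-W_0^\circ\zeta_0.$$

The three terms are centered and orthogonal, because $\mathbb E_x[W_a^\circ\zeta_a]=0$ and $W_1^\circ W_0^\circ=0$. Since $\mathbb E_x(W_a^\circ\zeta_a)^2=v_{t,a}/q$, the variance is (3). The classical CLT completes (5).

The hypotheses at $t_{\max}$ imply those at every smaller horizon, so the multivariate CLT gives joint convergence. By (3), $\operatorname{tr}\Sigma_{\mathrm{eff}}(\pi)$ equals $\mathbb E[V_1/\pi+V_0/(1-\pi)]$ plus a term free of $\pi$. The function $p\mapsto V_1/p+V_0/(1-p)$ decreases up to $\sqrt{V_1}/(\sqrt{V_1}+\sqrt{V_0})$ and increases afterwards. Thus $\pi^\star$ minimizes the integrand over $[\alpha,1-\alpha]$ at every $x$.

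**Condition (R) implies (S).** If $k_r=O(\sqrt r)$, then $\Gamma_R$ is at most a constant times $\sum_{r\le R}\rho_r/\sqrt{rR}$. The weights $1/\sqrt{rR}$ sum to at most 2, and each tends to zero. So this sum tends to zero in mean whenever $\mathbb E\rho_r\to0$, which covers the uniformly integrable case. If instead $\sup_r\rho_r<\infty$ almost surely, apply the same argument to $\min(\rho_r,M)$. This truncation changes nothing outside $\{\sup_r\rho_r>M\}$, whose probability vanishes as $M\to\infty$. ∎

### A.2 Proof of Proposition 5.3

**Part (a).** Let $\delta_0=c^2/4$. If $d_r(x)\le\delta_0$, then $1-\hat\lambda_i^S\ge c/2$ at $x$. The first identity of Step 1, with true and fitted hazards exchanged, then gives $|\hat h_i-h_i|\le c/2$. Hence $\hat G_i\ge(c/2)^t$ at $x$ for all $i<t$.

Set $B_r=\{\rho_r>1\}\cup\{d_r(X_r)>\delta_0\}$. By Markov's inequality given $\mathcal F_{r-1}$,

$$\mathbb P(B_r)\le\mathbb P(\rho_r>1)+\delta_0^{-2}r^{-1/2}\to0.$$

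Take the fits and policies of the original run. Wherever $\rho_r>1$ or $d_r(x)>\delta_0$, replace them by the true hazards and $\pi$. The new functions are $\mathcal F_{r-1}$-measurable and satisfy Assumption 5.1. They respect the truncation once $k_r\ge1/\varepsilon$. Their error (4) is at most $\min(\rho_r,1)$, so (R) holds. With assignments again generated from $U_r$, their score equals $\phi^\circ_{t,r}$ on $B_r$ and $\hat\phi_{t,r}$ otherwise. The expansion (5) for these scores is the claim.

**Part (b).** Let $t=t_{\max}=1$ and let $X$ be uniform on $[0,1]$. In both arms, let all event hazards equal $1/2$ and let there be no censoring. Then $\tau_1=0$, and we take $\pi=\pi^\star=1/2$.

The learners return the true hazards, except for the following *distortion* in arm 1:

$$\hat\lambda_{1,r}^S=\frac34,\qquad \hat\lambda_{0,r}^G=\frac{u_r}{2(1+u_r)},\qquad\text{so that}\quad \hat G_{0,r}=\frac1{1+u_r}.$$

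The plug-in policy equals $1/2$ wherever there is no distortion. For $r\ge2$, consider two rules.

1. Take $u_r=1$, and distort at every $x$ if $X_{r-1}\le r^{-1/4}$. Patient $r-1$ lies in the opposite fold of the odd–even cross-fitting in [1]. Assumption 5.1 holds with $g=1/2$. The rates (4) hold because $\mathbb P(\rho_r\ne0)\le r^{-1/4}$.
2. Take $u_r=\sqrt r$, and distort at the points $x\le r^{-3/4}$. Then $\rho_r\le r^{-1/4}+k_rr^{-3/8}\to0$ deterministically, so (R) and (S) hold.

Let $E_r$ be the event that the fit is distorted at $X_r$. Under both rules, $\mathbb P(E_r)u_r=r^{-1/4}$ and $\mathbb P(E_r)u_r^2\le r^{1/4}$. The identity in (8) requires only $\hat G_{0,r}>0$. It shows that the conditional bias is $u_r/8$ on $E_r$ and zero elsewhere. With (2), this gives

$$\mathbb E\hat\phi_{1,r}=\tfrac18r^{-1/4},\qquad \mathbb E\hat\phi_{1,r}^2=O\bigl(k_r\{1+\mathbb P(E_r)u_r^2\}\bigr)=o(\sqrt r).$$

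Each score depends only on tuples $r-1$ and $r$, so non-adjacent scores are independent. The sum $\sum_{r\le R}\hat\phi_{1,r}$ therefore has mean $(1+o(1))R^{3/4}/6$ and variance $o(R^{3/2})$. By Chebyshev's inequality,

$$\sqrt R\bigl(\hat\tau^{\mathrm{ASE}}_{1,R}-\tau_1\bigr)=\bigl(\tfrac16+o_p(1)\bigr)R^{1/4}.\qquad∎$$
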